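\documentclass[aps,onecolumn,nofootinbib,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\sech}{\operatorname{sech}}

\begin{document}

\title{Critical transverse field for limit cycles in open quantum modern Hopfield networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The open quantum modern Hopfield network, introduced by Kimura and Kato, is an associative memory with interactions of order $x$. Its mean-field equations have limit cycles when the transverse field $\Omega$ is strong.
This study asks how weak the field can be.
Let $\Omega_c(x)$ be the threshold below which every mean-field solution approaches the set of fixed points, at every positive temperature and for every finite family of binary patterns, correlated or not.
The pairwise network has $\Omega_c(2)=1/4$.
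We prove that $\Omega_c(x)<1/4$ for every even $x\ge4$, and we give an explicit positive lower bound.
For large even $x$, the threshold decays as $x^{-1/4}$, with a prefactor between $0.144$ and $0.211$.
The upper bounds come from exponentially stable limit cycles of networks with specially chosen correlated patterns.
Thus an arbitrarily weak field can keep a suitable network of high order oscillating, although its couplings are symmetric and each spin is overdamped.
\end{abstract}

\maketitle

\section{Introduction}

The Hopfield network stores patterns in symmetric couplings between spins and recalls them by relaxation~\cite{hopfield1982}.
Its use as a memory rests on a guarantee that holds whatever is stored: the symmetry provides a Lyapunov function, so the network cannot oscillate~\cite{cohen1983,hopfield1984}.
The modern Hopfield network replaces the quadratic energy by a polynomial of degree $x$. This increases the capacity and preserves the guarantee~\cite{krotov2016,krotov2021}.

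Rotondo \emph{et al.} embedded the pairwise network ($x=2$) in a quantum master equation with a transverse field $\Omega$ and found that the guarantee can fail~\cite{rotondo2018}.
For one pattern, they proved that a stable limit cycle (LC) exists when the inverse temperature satisfies $3/2<\beta<1+8\Omega^2$. This interval is nonempty exactly when $\Omega>1/4$.
They also gave bounds on the appearance of LCs in the pairwise model.
Later work treated Potts spins~\cite{fiorelli2022}, the validity of the mean-field equations~\cite{fiorelli2023}, and the storage capacity~\cite{bodeker2023}.

Kimura and Kato extended the open quantum model to $x>2$~\cite{kimura2024}.
For $x=4$ and one pattern, their simulations gave a smaller LC region than for $x=2$. They found no further qualitative change at larger $x$.
They also proposed cooling the model gradually to minimize the energy, a use that requires the dynamics to settle.

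This raises a question: up to what field strength is a modern network guaranteed to settle, whatever it stores?
The known phase diagrams suggest that the answer is $1/4$ at every order, and linear stability analysis suggests the same, since no Hopf bifurcation can occur below that value.

We show that, at the mean-field level, the answer is smaller than $1/4$ for every even $x\ge4$. It remains positive at each order and decays as $x^{-1/4}$.
The exponent has a simple origin.
When the local field on a spin is reversed, the spin overshoots its new equilibrium by a relative amount of about $512\,\Omega^4$.
An energy of degree $x$ magnifies this to a factor of about $\exp(512\,x\Omega^4)$, which can trigger the reversal of other spins.
We construct correlated patterns for which this process repeats forever, and we prove that no choice of patterns can lower the required field by more than a constant factor.

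Our convergence proof uses two ideas from control theory: the Popov identity and the time-shift inequality of Zames and Falb~\cite{zames1968}.
Li \emph{et al.} applied such tools to mirror descent, where two gradient maps are also composed~\cite{li2023}.
Seung \emph{et al.} obtained convergence criteria for symmetric networks with inhibitory feedback~\cite{seung1997}.
To our knowledge, neither a pattern-independent convergence threshold for $x>2$ nor an LC below $\Omega=1/4$ has been obtained for the present model.

Section~\ref{sec:model} recalls the model and defines the critical field.
Section~\ref{sec:results} states and proves the bounds.
Section~\ref{sec:conclusion} discusses their limitations and the remaining questions.

\section{Open quantum modern Hopfield network}\label{sec:model}

\subsection{Master equation}

The network consists of $N$ qubits and stores $p$ patterns $\xi^\mu_i=\pm1$.
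Throughout, $x\ge2$ is even, $\Omega>0$, and $0<\beta<\infty$.
The Hamiltonian and the Lindblad operators are~\cite{kimura2024}
\begin{equation}
H=\Omega\sum_i\sigma_i^X,\qquad
L_{i\pm}=\frac{e^{\pm\beta\Delta E_i/2}}{\sqrt{2\cosh(\beta\Delta E_i)}}\,\sigma_i^\pm,\qquad
\Delta E_i=\sum_\mu\xi_i^\mu\Big(\frac1N\sum_{j\ne i}\xi_j^\mu\sigma_j^Z\Big)^{x-1}.
\end{equation}

\subsection{Time evolution of the overlaps}

Let $m^\mu$ and $y^\mu$ be the averages of $N^{-1}\sum_i\xi_i^\mu\sigma_i^Z$ and $N^{-1}\sum_i\xi_i^\mu\sigma_i^Y$.
Let $\mathrm P(\xi)$ be the fraction of sites with $(\xi_i^1,\dots,\xi_i^p)=\xi$.
The mean-field equations for $N\to\infty$ at fixed $p$ are~\cite{rotondo2018,kimura2024}
\begin{equation}\label{eq:mf}
\dot m=-m+2\Omega y+\nabla\Psi(h),\qquad
\dot y=-2\Omega m-\tfrac12y,\qquad
h_\mu:=(m^\mu)^{x-1},
\end{equation}
where
\begin{equation}\label{eq:Psi}
\Psi(h)=\frac1\beta\sum_{\xi\in\{\pm1\}^p}\mathrm P(\xi)\ln\cosh(\beta\,\xi\cdot h).
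\end{equation}
All our results concern these equations.
Uniform $\mathrm P$ describes the independent patterns of Ref.~\cite{kimura2024}. We allow any probability distribution, and we call a choice of $(p,\mathrm P,\beta)$ a \emph{network}.
Symmetrizing $\mathrm P$ under $\xi\to-\xi$ does not change $\Psi$, so each pattern can always be taken to be unbiased.

The linear part $\mathsf M$ of Eq.~\eqref{eq:mf} has symmetric part at most $-1/2$. Hence
\begin{equation}\label{eq:contract}
\|e^{t\mathsf M}\|\le e^{-t/2}\qquad(t\ge0).
\end{equation}
Since $\nabla\Psi$ is bounded, every solution is bounded for $t\ge0$.

With $v:=-y/(4\Omega)$, the equations become
\begin{equation}\label{eq:mv}
\dot m+m+8\Omega^2v=\nabla\Psi(h),\qquad \dot v=\tfrac12(m-v).
\end{equation}
Eliminating $m=v+2\dot v$ gives
\begin{equation}\label{eq:second}
2\ddot v+(1-16\Omega^2)\dot v=f(v+2\dot v),\qquad
f(m):=\nabla\Psi(h)-\beta_cm,\qquad \beta_c:=1+8\Omega^2 .
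\end{equation}

\subsection{Critical field}

We call a network \emph{convergent} if every limit point, as $t\to\infty$, of every solution of Eq.~\eqref{eq:mf} is a fixed point.
The critical field is
\begin{equation}
\Omega_c(x):=\inf\{\Omega>0:\ \text{some network of order $x$ is not convergent at field }\Omega\}.
\end{equation}
A \emph{stable LC} is a nonconstant periodic solution whose nontrivial Floquet multipliers lie strictly inside the unit circle.
It attracts nearby solutions exponentially and persists under $C^1$-small changes of the equations.

Every periodic solution corresponds to physical spin states.
To see this, take for each $\xi$ the unique periodic solution of
$\dot z_\xi=-z_\xi+2\Omega y_\xi+\tanh(\beta\xi\cdot h(t))$, $\dot y_\xi=-2\Omega z_\xi-y_\xi/2$.
These spins reproduce the given overlaps. They lie in the Bloch ball because $\frac{d}{dt}(z_\xi^2+y_\xi^2)\le1-z_\xi^2-y_\xi^2$.

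\subsection{Real-valued patterns}

It is easier to construct LCs with real-valued patterns.
Let $\mathcal C_d$ be the convex cone of finite sums
\begin{equation}
\Psi(h)=\sum_jc_j\ln\cosh(a_j\cdot h),\qquad c_j>0,\quad a_j\in\mathbb R^d .
\end{equation}
A real-valued pattern can be replaced by many noisy binary samples of it, as in Hebbian learning from examples~\cite{fontanari1990}.

\begin{lemma}\label{lem:binary}
If Eq.~\eqref{eq:mf} has a stable LC for some $\Psi\in\mathcal C_d$, then some network with binary patterns has a stable LC at the same $x$ and $\Omega$.
\end{lemma}

\begin{proof}
Put $c=\sum_jc_j$ and $a=\max_j\|a_j\|_\infty$.
Dividing $m$ and $y$ by $ca$ turns the nonlinear term into
\begin{equation}\label{eq:real}
\sum_j\pi_j\,\alpha_j\tanh(\beta_0\,\alpha_j\cdot h),\qquad
\pi_j=c_j/c,\quad \alpha_j=a_j/a\in[-1,1]^d,\quad \beta_0=a(ca)^{x-1}.
\end{equation}
Round each entry $\alpha_j^\mu$ to the grid $\{-1,-1+2/K,\dots,1\}$.
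For large $K$ the stable LC persists and stays in a bounded set independent of $K$.

Take $p=dK$ patterns $\xi^{\mu l}$, where $\mu\le d$ and $l\le K$, and set $\beta=\beta_0/K$.
To define $\mathrm P$, first choose $j$ with probability $\pi_j$.
Then, independently for each $\mu$, choose the block $(\xi^{\mu l})_{l\le K}$ uniformly among the sign vectors with mean $\alpha_j^\mu$.
The subspace on which $m^{\mu l}$ and $y^{\mu l}$ do not depend on $l$ is invariant. The nonlinear term on it is Eq.~\eqref{eq:real}.

At a point of this subspace, the Jacobian of the full nonlinear term is
\[
\frac{\beta_0}{K}\sum_j\pi_j\sech^2(\beta_0\alpha_j\cdot h)\;\mathbb E[\xi\xi^{\mathsf T}\,|\,j]\;
\operatorname{diag}\big((x-1)(m^\mu)^{x-2}\big).
\]
Consider vectors that sum to zero in every block.
On block $\mu$ of such a vector, $\mathbb E[\xi\xi^{\mathsf T}|j]$ acts as the scalar $1-\mathbb E[\xi^{\mu1}\xi^{\mu2}|j]\in[0,2]$.
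The Jacobian therefore preserves these vectors and has norm $O(1/K)$ on them along the LC.
By Eq.~\eqref{eq:contract}, all transverse perturbations decay exponentially for large $K$.
\end{proof}

\section{Results}\label{sec:results}

The following theorem is our main result. Table~\ref{tb:comparison} compares it with the pairwise case.

\begin{theorem}\label{thm:main}
Let $x$ be even. The mean-field equations \eqref{eq:mf} and \eqref{eq:Psi} have the following properties.
\begin{enumerate}
\item[(a)] Every network is convergent if
\begin{equation}\label{eq:lower}
\Omega<\frac{1}{4\sqrt{3\Lambda-2-\ln\Lambda}},\qquad \Lambda:=\sqrt{x-1}.
\end{equation}
\item[(b)] For each $x\ge4$ there is $\epsilon_x>0$ such that, at every $\Omega\in(1/4-\epsilon_x,1/4)$, some network has a stable LC.
\item[(c)] Consider any sequence of pairs $(x,\Omega)$ with $x\to\infty$ and $x\Omega^4\to\kappa\in(1/512,\infty)$. For all but finitely many of these pairs, some network has a stable LC.
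\end{enumerate}
Consequently, $0<\Omega_c(x)<1/4$ for every even $x\ge4$, and
\begin{equation}
48^{-1/2}\le\liminf_{x\to\infty}x^{1/4}\Omega_c(x)\le\limsup_{x\to\infty}x^{1/4}\Omega_c(x)\le512^{-1/4}.
\end{equation}
\end{theorem}

\begin{table}[h]
\caption{Convergence and stable LCs at different interaction orders.}
\label{tb:comparison}
\begin{ruledtabular}
\begin{tabular}{lcc}
Order & Every network is convergent & Some network has a stable LC\\ \hline
$x=2$ & $\Omega\le1/4$ & $\Omega>1/4$~\cite{rotondo2018}\\
$x=4$ & $\Omega\le0.153$ & $\Omega$ slightly below $1/4$\\
sufficiently large $x$ & $\Omega\le0.144\,x^{-1/4}$ & $\Omega=0.211\,x^{-1/4}$
\end{tabular}
\end{ruledtabular}
\end{table}

Linear stability analysis gives no sign of these LCs.
The Jacobian of $m\mapsto\nabla\Psi(h)$ is a product of two positive semidefinite matrices, so its eigenvalues $g$ are real.
The stability exponents $\lambda$ of a fixed point solve $\lambda^2+(3/2-g)\lambda+(\beta_c-g)/2=0$.
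A nonzero imaginary pair requires $g=3/2<\beta_c$, that is, $\Omega>1/4$.

The next three subsections prove parts (a), (b), and (c).

\subsection{Convergence in a weak field}

\subsubsection{$x=2$ or $p=1$}

We first explain the value $1/4$, for which we claim no novelty.
If $x=2$ or $p=1$, the force in Eq.~\eqref{eq:second} is a gradient, $f=\nabla U$.
With $\gamma=1-16\Omega^2$ and $\dot m=\dot v+2\ddot v$, we find
\begin{equation}
\frac{d}{dt}\Big[U(m)-(1+\gamma)|\dot v|^2\Big]=4|\ddot v|^2+\gamma|\dot v|^2 .
\end{equation}
For $\Omega\le1/4$, LaSalle's principle gives $\ddot v=0$ on every limit set, and boundedness then gives $\dot v=0$.
The network is therefore convergent.
Together with the LCs of Ref.~\cite{rotondo2018}, this shows that $\Omega_c(2)=1/4$.

\subsubsection{General $x$ and $p$}

For $x\ge4$ and $p\ge2$, the force need not be a gradient.
We instead compare a solution with its own past.

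Fix a solution. Extend $m$ to $t<0$ as a bounded $C^1$ function with bounded derivative, chosen so that
\begin{equation}\label{eq:v}
v(t)=\frac12\int_0^\infty e^{-s/2}m(t-s)\,ds
\end{equation}
holds at $t=0$. It then holds for all $t\ge0$, and we use it to define $v$ for $t<0$.
Put $u:=\dot m+m+8\Omega^2v$. This function is bounded, and $u=\nabla\Psi(h)$ for $t\ge0$.

The Bregman divergence of the function $a^x/x$ satisfies
\begin{equation}\label{eq:amgm}
D(a,b):=\frac{a^x-b^x}{x}-b^{x-1}(a-b)\ \ge\ \frac12b^{x-2}(a-b)^2 .
\end{equation}
Indeed, this is equivalent to the weighted arithmetic--geometric mean inequality $a^2b^{x-2}\le\frac2xa^x+(1-\frac2x)b^x$.
For a time horizon $R$ and a lag $\tau\ge0$, define the nonnegative quantities
\begin{equation}
I_R:=\int_0^R\dot h\cdot\dot m\,dt=(x-1)\int_0^R\sum_\mu(m^\mu)^{x-2}(\dot m^\mu)^2dt,\qquad
B_R(\tau):=\int_0^R\sum_\mu D\big(m^\mu(t-\tau),m^\mu(t)\big)\,dt .
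\end{equation}
The constants in $O(\cdot)$ below may depend on the solution, but not on $R$ or $\tau$.
Both $h\cdot\dot m$ and $\dot h\cdot m$ are derivatives of bounded functions. Therefore
\begin{align}
B_R(\tau)&=\int_0^Rh(t)\cdot[m(t)-m(t-\tau)]\,dt+O(\tau),\label{eq:B}\\
B_R'(\tau)&=-\int_0^Rh(t)\cdot[\dot m(t)-\dot m(t-\tau)]\,dt+O(1)
=\int_0^R\dot h(t)\cdot[m(t)-m(t-\tau)]\,dt+O(1).\label{eq:Bprime}
\end{align}
We derive three relations between $I_R$ and $B_R$.

First, $\int_0^R\dot h\cdot u\,dt=\Psi(h(R))-\Psi(h(0))=O(1)$.
Insert the definition of $u$ and integrate the term containing $v$ by parts.
Equations \eqref{eq:mv}, \eqref{eq:v}, and \eqref{eq:B} give
\begin{equation}\label{eq:balance}
I_R=4\Omega^2\int_0^Rh\cdot(m-v)\,dt+O(1)=2\Omega^2\int_0^\infty e^{-s/2}B_R(s)\,ds+O(1).
\end{equation}

Second, convexity of $\Psi$ gives
$u(t-\tau)\cdot[h(t)-h(t-\tau)]\le\Psi(h(t))-\Psi(h(t-\tau))$ for $t\ge\tau$.
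Integrating and shifting the time variable, we obtain
\[
\int_0^Rh(t)\cdot[u(t)-u(t-\tau)]\,dt\ge-O(\tau).
\]
Restrict $\tau$ to $[0,\tau_0]$, where $\tau_0:=2\ln\Lambda$.
By Eqs.~\eqref{eq:v}, \eqref{eq:B}, and \eqref{eq:Bprime}, the last inequality reads
\[
B_R'(\tau)\le B_R(\tau)+4\Omega^2\int_0^\infty e^{-s/2}[B_R(s+\tau)-B_R(s)]\,ds+O(1).
\]
Since $B_R\ge0$, the integral is at most $(e^{\tau/2}-1)\int_0^\infty e^{-s/2}B_R(s)\,ds$.
Equation~\eqref{eq:balance} then gives $B_R'\le B_R+2I_R(e^{\tau/2}-1)+O(1)$.
Integrating from $B_R(0)=0$ yields
\begin{equation}\label{eq:short}
B_R(\tau)\le2I_R(e^{\tau/2}-1)^2+O(1)\qquad(0\le\tau\le\tau_0).
\end{equation}

Third, apply the Cauchy--Schwarz inequality to the last integral in Eq.~\eqref{eq:Bprime} and use Eq.~\eqref{eq:amgm}. This gives
\begin{equation}\label{eq:long}
|B_R'(\tau)|\le\Lambda\sqrt{2I_RB_R(\tau)}+O(1)\qquad(\tau\ge0).
\end{equation}

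Suppose now that $I_R\to\infty$, and put $b_R:=\sqrt{(2B_R+1)/I_R}$.
Equation~\eqref{eq:long} gives $|b_R'|\le\Lambda+O(I_R^{-1/2})$. In particular, $b_R(\tau)=O(1+\tau)$ for large $R$.
Combining this with Eq.~\eqref{eq:short}, we have
\begin{equation}
\limsup_{R\to\infty}b_R(\tau)\le b(\tau):=
\begin{cases}
2(e^{\tau/2}-1),&\tau\le\tau_0,\\
2(\Lambda-1)+\Lambda(\tau-\tau_0),&\tau\ge\tau_0 .
\end{cases}
\end{equation}
Divide Eq.~\eqref{eq:balance} by $I_R$ and apply the reverse Fatou lemma:
\begin{equation}
\frac1{\Omega^2}\le\int_0^\infty e^{-s/2}b(s)^2ds
=\Big(8\Lambda-\frac8\Lambda-16\ln\Lambda\Big)+\Big(40\Lambda-32+\frac8\Lambda\Big)
=16(3\Lambda-2-\ln\Lambda).
\end{equation}
The two brackets come from $s\le\tau_0$ and $s\ge\tau_0$.
This contradicts Eq.~\eqref{eq:lower}, so $I_R$ is bounded.

The integrand of $I_R$ is nonnegative and uniformly continuous, and hence tends to zero.
Along any solution in the limit set, each $(m^\mu)^{x/2}$ is therefore constant.
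Thus $m$ is constant, and Eq.~\eqref{eq:mf} shows that $y$ is constant too.
This proves part (a).\qed

\subsection{Limit cycles below $\Omega=1/4$ ($x\ge4$)}

Near $\Omega=1/4$, Eq.~\eqref{eq:second} describes a weakly damped particle.
The factors $(m^\mu)^{x-2}$ allow a force with nonzero curl, which can do net work around a closed path~\cite{berry2012}.
We use it to feed two modes in $1{:}2$ resonance. Their growth is stopped by a nonlinear frequency shift, a mechanism known from wave interactions in plasmas~\cite{weiland1977}.
Fix an even $x\ge4$.

\subsubsection{Choice of the patterns}

For $h_1,h_2>0$, let
\[
\Psi_0(h)=\frac1\nu\,(h_1^\nu+h_2^\nu),\qquad \nu=\frac{x}{x-1}\in(1,2).
\]
Then $\nabla\Psi_0(h)=m$, so the choice $\Psi=\beta_c\Psi_0$ would give $f=0$.
We need to realize small perturbations of this choice within $\mathcal C_2$.
By the \emph{jet} of a function we mean its partial derivatives of orders $1$ to $7$ at $h=(1,1)$.

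\begin{lemma}\label{lem:jet}
The jet of $\Psi_0$ is an interior point of the convex cone formed by the jets of $\mathcal C_2$.
\end{lemma}

\begin{proof}
Write $\psi=\ln\cosh$.
For $r>0$, the integral $\int_0^\infty\psi(sr)s^{-1-\nu}ds$ is a positive constant times $r^\nu$, and it can be differentiated under the integral sign.
The jet of $\Psi_0$ therefore lies in the closure of the cone.
If it is not interior, some nonzero linear functional on jets is nonnegative on the cone and vanishes on $\Psi_0$.
Its value on $\psi(a\cdot h)$ has the form
\[
\Gamma(a)=\sum_{j=1}^7P_j(a)\,\psi^{(j)}(a_1+a_2)\ge0\qquad(a\in\mathbb R^2),
\]
where $P_j$ is a homogeneous polynomial of degree $j$, and not all $P_j$ are zero.

By the integral representation, $\Gamma$ vanishes on both positive half-axes. Since $\Gamma\ge0$, so does $\nabla\Gamma$.
The functions $s^j\psi^{(j)}(s)$ are linearly independent, because their poles at $s=i\pi/2$ have different orders.
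It follows first that each $P_j$ vanishes on both axes, and then that its normal derivatives do.
Hence $P_j=0$ for $j<4$, and $P_j=a_1^2a_2^2Q_j$ with $\deg Q_j\le j-4$ for $j\ge4$.

The function $\sum_{j\ge4}Q_j(a)\psi^{(j)}(a_1+a_2)$ is nonnegative.
Its integral over $a_2\in\mathbb R$ is zero by integration by parts, since $\psi^{(j)}$ is the $(j-2)$th derivative of $\sech^2$.
Thus $\Gamma\equiv0$.
Applying linear independence along each ray with $a_1+a_2>0$ gives $P_j\equiv0$ for all $j$, a contradiction.
\end{proof}

Write $1-16\Omega^2=4\delta^3$ with small $\delta>0$, so that $\beta_c=3/2-2\delta^3$.
Introduce coordinates $q_1,q_2$ by
\begin{equation}\label{eq:q}
m^{1}=1+\frac{\delta(q_2+q_1)}{x-2},\qquad m^{2}=1+\frac{\delta(q_2-q_1)}{x-2},
\end{equation}
and consider the following function of $h$:
\begin{equation}\label{eq:target}
\beta_c\Psi_0(h)-\frac{4(x-1)}{(x-2)^2}\,\delta^6\,W(q),\qquad
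W=\frac12q_1^2+2q_2^2+\delta\Big(2q_1^2q_2+\frac{\sqrt3}{16}q_2^4\Big).
\end{equation}
Its jet is a polynomial in $\delta$ and equals the jet of $\frac32\Psi_0$ at $\delta=0$.
By Lemma~\ref{lem:jet}, the latter lies inside a simplex whose vertices are jets of fixed members of $\mathcal C_2$.
For small $\delta$, barycentric combinations of these members give a function $\Psi_\delta\in\mathcal C_2$ that is smooth in $(\delta,h)$ and has the same jet as Eq.~\eqref{eq:target}.
For bounded $q$, its force is
\begin{equation}\label{eq:force}
f_{1,2}=-\frac{2\delta^5}{x-2}\,(m^{1,2})^{-(x-2)}\,(\partial_2W\pm\partial_1W)+O(\delta^7).
\end{equation}

\subsubsection{Existence and stability of the LC}

Now use the coordinates \eqref{eq:q} for $v$, and let a prime denote differentiation with respect to $s=\delta^2t$.
The argument $v+2\dot v$ in Eq.~\eqref{eq:second} has coordinates $q+2\delta^2q'$.
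Equations \eqref{eq:second} and \eqref{eq:force} give
\[
(q_2\pm q_1)''+2\delta(q_2\pm q_1)'=-[1-\delta(q_2\pm q_1)](\partial_2W\pm\partial_1W)+O(\delta^2).
\]
Equivalently,
\begin{align}
q_1''+q_1&=\delta\,(-2q_1'+q_1q_2)+O(\delta^2),\\
q_2''+4q_2&=\delta\,\Big(-2q_2'-q_1^2+4q_2^2-\frac{\sqrt3}4q_2^3\Big)+O(\delta^2).
\end{align}
Each remainder is $\delta^2$ times a smooth function of $(\delta,q,q')$.

Apply variation of constants with $q_1=\sqrt8\,A_1e^{is}+\text{c.c.}$ and $q_2=2iA_2e^{2is}+\text{c.c.}$
The averaged equations are
\begin{equation}
A_1'=\delta(-A_1+\bar A_1A_2),\qquad
A_2'=\delta\Big(-A_2+A_1^2+\frac{3\sqrt3}4\,i|A_2|^2A_2\Big).
\end{equation}
Put $r_j=|A_j|$ and $\theta=\arg A_2-2\arg A_1$, and take $\varphi=s+\arg A_1$ as the independent variable.
For $r_1,r_2>0$, the exact equations for $(r_1,r_2,\theta)$ are $2\pi$-periodic in $\varphi$, with right-hand sides of order $\delta$.
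Their first-order average is $\delta$ times the vector field
\begin{equation}
\Big(-r_1+r_1r_2\cos\theta,\quad -r_2+r_1^2\cos\theta,\quad
\frac{3\sqrt3}4r_2^2-\Big(\frac{r_1^2}{r_2}+2r_2\Big)\sin\theta\Big).
\end{equation}
This field vanishes at $(2,2,\pi/3)$. The stability matrix there is
\begin{equation}
\begin{pmatrix}0&1&-2\sqrt3\\2&-1&-2\sqrt3\\-\sqrt3&5\sqrt3/2&-3\end{pmatrix},
\end{equation}
with eigenvalues $-2$ and $-1\pm i\sqrt5$.

The averaging theorem states that a hyperbolic zero of the averaged field yields, for all small $\delta$, a nearby hyperbolic periodic solution of the same stability type~\cite[Theorem 4.1.1]{guckenheimer1983}.
Equation~\eqref{eq:mf} with $\Psi=\Psi_\delta$ therefore has a stable LC.
Lemma~\ref{lem:binary} completes the proof of part (b).\qed

\subsection{Limit cycles for large $x$}

We divide the spins into $k$ groups arranged in a ring. The overshoot of each group will trigger the reversal of the next one.
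Put $n=x-1$, which is odd. All asymptotic statements refer to the sequence in part (c), and their constants may depend on $\kappa$.

\subsubsection{Choice of the patterns}

Fix $0<\varepsilon<512\kappa-1$, and define
\begin{equation}
k=\Big\lceil\frac{2\ln n}{\varepsilon}\Big\rceil,\qquad
\Theta=\frac{2\varepsilon}{1-e^{-2\varepsilon}}\in(1,e^\varepsilon),\qquad
\zeta(s)=64\sqrt\kappa\,e^{-s/2}-2e^{-s}.
\end{equation}
The function $\zeta$ rises from $-\infty$ to its maximum $512\kappa$ and then decreases to zero.
There is therefore a point $s_*$ with
\begin{equation}\label{eq:sstar}
\zeta(s_*)=1+\ln\Theta,\qquad \zeta'>0\ \text{ on }(-\infty,s_*].
\end{equation}

We use variables $(z_j,\tilde y_j)$, $j\in\mathbb Z$, that change sign under $j\to j+k$. The state space is thus $\mathbb R^{2k}$. Set
\begin{equation}\label{eq:ring}
m_j=z_j+\frac1n\Big(\frac12z_{j+1}-\varepsilon\sum_{i=2}^{k-1}z_{j+i}\Big),\qquad
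w_j=e^{-\frac12-\varepsilon(k-2)}m_j^{\,n},\qquad
G_j=nw_j+\frac12w_{j-1}-\varepsilon\sum_{i=2}^{k-1}w_{j-i},
\end{equation}
and consider
\begin{equation}\label{eq:groups}
\dot z_j=-z_j+2\Omega\tilde y_j+\beta_c\tanh(\beta G_j),\qquad
\dot{\tilde y}_j=-2\Omega z_j-\tfrac12\tilde y_j .
\end{equation}
Write the first relation in Eq.~\eqref{eq:ring} as $m=Az$.
The matrix $A$ is invertible because $\|A-1\|=O(k/n)$, and $G$ is a positive multiple of $A^{\mathsf T}h$.
Hence $(m,y)=(Az,A\tilde y)$ transforms Eq.~\eqref{eq:groups} into Eq.~\eqref{eq:mf} with $\Psi\in\mathcal C_k$. The vectors $a_j$ are proportional to the columns of $A$.
By Lemma~\ref{lem:binary}, it suffices to find a stable LC of Eq.~\eqref{eq:groups}.

\subsubsection{Periodic solution at zero temperature}

We first replace $\tanh(\beta G_j)$ by $\sgn G_j$ and look for a traveling wave
\[
z_j(t)=Z(t-j\tau),\qquad \tau=\ln n+s_0,
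\]
with $s_0$ in a small fixed neighborhood of $s_*$.
Here $Z$ is the periodic response of one group to the square wave that equals $+1$ on $(0,k\tau)$ and $-1$ on $(k\tau,2k\tau)$. In particular, $Z(t+k\tau)=-Z(t)$.

The eigenvalues of $\mathsf M$ are $-(\frac12+\eta)$ and $-(1-\eta)$, where $\eta$ is the small root of $\eta(1-2\eta)=8\Omega^2$. Thus $\sqrt n\,\eta\to8\sqrt\kappa$.
The response to a unit step is $1-(1+c)e^{-(1-\eta)t}+c\,e^{-(1/2+\eta)t}$, where $c=4\eta(1-\eta)/(1-4\eta)$.
Summing the alternating steps gives
\begin{equation}\label{eq:Z}
Z(t)=1-\frac{2(1+c)\,e^{-(1-\eta)t}}{1+e^{-(1-\eta)k\tau}}+\frac{2c\,e^{-(1/2+\eta)t}}{1+e^{-(1/2+\eta)k\tau}}\qquad(0\le t\le k\tau).
\end{equation}
Fix a large constant $t_1$. Since $\eta\ln n\to0$, the following estimates hold uniformly within $[0,k\tau]$, together with their first derivatives:
\begin{equation}\label{eq:Zest}
Z(t)=1-2e^{-t}+o(1);\qquad
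Z(\ln n+s)=1+\frac{\zeta(s)+o(1)}n\quad(s\ge s_0-t_1);\qquad
Z(t)=1+O(n^{-3/2})\quad(t\ge2\tau).
\end{equation}
In particular, $Z(0)=-Z(k\tau)=-1+O(n^{-3/2})$.
The derivative of Eq.~\eqref{eq:Z} has at most one zero and is positive at $0$ and $\tau$, so $Z$ increases on $[0,\tau]$.

By the shift symmetry, the wave is a solution if
\begin{equation}\label{eq:signs}
G_0(0)=0,\qquad G_{-l}(t)>0\quad(0<t<\tau,\ \ 0\le l\le k-1).
\end{equation}
For $0\le t\le\tau$, we have $z_{-l}=Z(t+l\tau)$ when $0\le l\le k-1$, and $z_j=-1+O(1/n)$ when $1\le j\le k-1$. Therefore
\begin{align*}
m_0&=Z(t)+n^{-1}\big[\varepsilon(k-2)-\tfrac12+o(1)\big],\\
m_{-1}&=1+n^{-1}\big[\varepsilon(k-2)+\zeta(s_0+t)+\tfrac12Z(t)+o(1)\big],\\
m_{-l}&=1+n^{-1}\big[\varepsilon(k-2)+\tfrac12-\varepsilon(2l-3+Z(t))+o(1)\big]\qquad(2\le l\le k-1).
\end{align*}
Since $k^2/n\to0$, taking $n$th powers gives
\begin{align}
\ln w_{-1}&=\zeta(s_0+t)-e^{-t}+o(1),\label{eq:w1}\\
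\ln w_{-l}&=-2\varepsilon(l-1-e^{-t})+o(1)&&(2\le l\le k-1),\label{eq:wl}\\
\ln w_0&=\zeta(s_0+t-\tau)-1+o(1)&&(\tau-t_1\le t\le\tau).\label{eq:w0}
\end{align}
The errors and their $t$ derivatives tend to zero uniformly in $t$, $l$, and $s_0$.
The formula for $m_0$, the monotonicity of $Z$, and $e^{-2\varepsilon k}\asymp n^{-4}$ also give
\begin{equation}\label{eq:w0early}
-O(n^{-4})\le w_0\le e^{\zeta(s_0-t_1)-1+o(1)}\quad(0\le t\le\tau-t_1),\qquad
|w_0|+|\dot w_0|=O(n^{-3})\quad(0\le t\le t_1).
\end{equation}
We verify Eq.~\eqref{eq:signs} in three cases.

\begin{enumerate}
\item \emph{The group that has just reversed, $l=0$.}
Summing the geometric series in Eq.~\eqref{eq:wl} gives
\begin{equation}\label{eq:G0}
G_0=nw_0+\tfrac12\Big[e^{\zeta(s_0+t)-e^{-t}}-\Theta\,e^{-2\varepsilon(1-e^{-t})}\Big]+o(1).
\end{equation}
At $t=0$ this equals $\frac12[e^{\zeta(s_0)-1}-\Theta]+o(1)$.
By Eq.~\eqref{eq:sstar} and the intermediate value theorem, there is $s_0=s_*+o(1)$ for which $G_0(0)=0$ exactly. We fix this value.

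Since $\zeta(s_*+t)\ge e^{-t}\zeta(s_*)$, the logarithm of the ratio of the two terms in brackets, evaluated at $s_*$, is at least
\[
(2\varepsilon-\ln\Theta)(1-e^{-t})\ge\varepsilon(1-e^{-t}).
\]
The limiting bracket thus has a positive derivative at $t=0$ and is bounded away from zero outside any neighborhood of $0$.
With Eq.~\eqref{eq:w0early}, this gives $\dot G_0(0^+)>0$ and $G_0>0$ on $(0,\tau]$.

\item \emph{The intermediate groups, $1\le l\le k-2$.}
Using $w_{j-k}=-w_j$, we have
\[
G_{-l}=nw_{-l}+\tfrac12w_{-l-1}-\varepsilon\sum_{r=l+2}^{k-1}w_{-r}+\varepsilon\sum_{r=0}^{l-1}w_{-r}.
\]
The first sum is $O(w_{-l})$ by Eqs.~\eqref{eq:w1} and \eqref{eq:wl}.
In the second sum only $w_0$ can be negative, and its negative part is $O(n^{-4})=O(w_{-l})$.
Hence $G_{-l}\ge(n-O(1))w_{-l}>0$ on $[0,\tau]$.

\item \emph{The group that reverses next, $l=k-1$.}
Here
\[
G_{1-k}=nw_{1-k}-\tfrac12w_0+\varepsilon\sum_{r=1}^{k-2}w_{-r}.
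\]
Equation~\eqref{eq:w1} gives $w_{-1}\ge e^{-1}-o(1)$.
Choose $t_1$ so that $e^{\zeta(s_*-t_1)}<\varepsilon$. Then Eq.~\eqref{eq:w0early} gives $G_{1-k}>0$ on $[0,\tau-t_1]$.
On $[\tau-t_1,\tau]$, we have, with one derivative,
\[
G_{1-k}=\tfrac12\big[\Theta-e^{\zeta(s_*+t-\tau)-1}\big]+o(1).
\]
This is strictly decreasing by Eq.~\eqref{eq:sstar}.
Its final value is exactly $G_{1-k}(\tau)=-G_1(\tau)=-G_0(0)=0$, so it is positive before that time.
\end{enumerate}

The wave is therefore a solution, and only one group switches at a time.
The third case also gives
\begin{equation}\label{eq:transversal}
\dot G_0(0^-)=-\dot G_{1-k}(\tau^-)\longrightarrow\tfrac12\Theta\,\zeta'(s_*)>0 .
\end{equation}
Each switching surface is thus crossed transversally, in the same direction on both sides.

\subsubsection{Stability}

Let $S$ be the orthogonal shift $(z_j,\tilde y_j)\mapsto(z_{j+1},\tilde y_{j+1})$.
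Near the initial point of the wave, define a map $\Pi$ on the surface $\{G_0=0\}$ by flowing until $G_1=0$ and then applying $S$.
The wave is a fixed point of $\Pi$, and the full return map is $\Pi^{2k}$.

Between switchings the equations are affine. For a tangent vector $\chi$, we therefore have
\begin{equation}
D\Pi\,\chi=Q\chi+\vartheta\,V,\qquad Q=Se^{\tau\mathsf M},
\end{equation}
where $\vartheta$ is the first-order change of the switching time and $V$ is the velocity of the wave at $t=0^-$.
Equation~\eqref{eq:contract} gives $\|Q\|=O(n^{-1/2})$.

Suppose that $D\Pi\,\chi=\rho\chi$ with $\chi\ne0$ and $|\rho|\ge1$.
Then $\chi=\vartheta(\rho-Q)^{-1}V$ and $\vartheta\ne0$.
The tangency condition $\nabla G_0\cdot\chi=0$ becomes
\begin{equation}\label{eq:char}
\nabla G_0\cdot V=-\sum_{i\ge1}\rho^{-i}\,\nabla G_0\cdot Q^iV .
\end{equation}
The left-hand side has a positive limit by Eq.~\eqref{eq:transversal}.

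To bound the right-hand side, note that all $|m_j|$ are close to $1$ at $t=0$, so $\|\nabla w_j\|=O(n|w_j|)$.
Equations \eqref{eq:w1}, \eqref{eq:wl}, and \eqref{eq:w0early} then give $\|\nabla G_0\|=O(n)$.
At $t=0^-$, every group has had a constant input for a time at least $\tau$.
Equation~\eqref{eq:Z} shows that $\dot z_j$ and $\ddot z_j$ are $O(1/n)$, and hence $\dot{\tilde y}_j=(\ddot z_j+\dot z_j)/(2\Omega)=O(n^{-3/4})$.
Thus $\|V\|=O(\sqrt k\,n^{-3/4})$.
The right-hand side of Eq.~\eqref{eq:char} is then $O(\sqrt k\,n^{-1/4})$, which tends to zero.
This is a contradiction, so all eigenvalues of $D\Pi$ lie strictly inside the unit circle.

\subsubsection{Finite temperature}

Finally, fix a pair $(x,\Omega)$ sufficiently far along the sequence, and let $\beta\to\infty$ in Eq.~\eqref{eq:groups}.
Away from the switching surfaces, the vector field converges in $C^1$ to its zero-temperature form.

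Near a switching of group $j$, the derivative $\dot G_j$ is affine in the value of $\tanh(\beta G_j)$.
It has the same strict sign at the values $\pm1$, and hence at all values between them.
We may therefore take $G_j$ as the independent variable in a small fixed layer around the crossing.
There $\tanh(\beta G_j)$ is a prescribed bounded function of the independent variable, and it converges to $\sgn G_j$ in $L^1$. All other terms converge in $C^1$.
Gronwall's inequality, applied to the equation and its variational equation, shows that the transition map across the layer converges in $C^1$.

The return map to a section between two switchings consequently converges in $C^1$.
Its attracting hyperbolic fixed point persists for large finite $\beta$ and gives a stable LC.
Lemma~\ref{lem:binary} completes the proof of part (c), and hence of Theorem~\ref{thm:main}.\qed

\section{Conclusion}\label{sec:conclusion}

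We have determined, up to a constant factor, the transverse field below which the mean-field dynamics of an open quantum modern Hopfield network of even order must settle.
The threshold is $1/4$ for pairwise couplings, lies strictly below $1/4$ from $x=4$ onward, and decays as $x^{-1/4}$.
For large $x$, stable LCs occur even for $\Omega<1/8$, where an individual spin relaxes with real decay rates.
None of this can be seen with one stored pattern, because that network is convergent for $\Omega\le1/4$ at every order.
Equation~\eqref{eq:lower} gives a range of fields that excludes oscillations at every fixed temperature, without any knowledge of the stored data.

The convergence bound covers independent patterns, whereas our LCs use correlated patterns designed for the purpose.
We have not estimated the number of patterns or the temperature that they require.
It remains open whether independent unbiased patterns can oscillate below $\Omega=1/4$.

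Two other questions concern the threshold itself.
One is the exact value of $\Omega_c(4)$, which lies between $0.153$ and $1/4$.
The other is whether $x^{1/4}\Omega_c(x)$ converges, and to what limit.

\end{document}
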